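# Jumping Never Helps: Covered Calls and Optimal Search of a Randomly Labelled Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

The vertices of a rooted tree carry independent, identically distributed labels. A searcher inspects labels in any order, looking for a root path with a large sum. Pemantle (2009) conjectured that no algorithm finds such a path in less average time than the best algorithm that does not *jump*, that is, never inspects a vertex before its parent. We prove the conjecture for every depth, target and Bernoulli parameter.

The result follows from a theorem for arbitrary finite trees, arbitrary label laws and bounded nondecreasing rewards: inspecting an unseen vertex is never better than inspecting one of its unseen ancestors. The proof treats a root path as a staged Pandora's box whose side branches are collectable readings, and establishes an exchange inequality for its covered-call recursion.

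On the infinite regular tree, we deduce that greedy search minimizes the expected time to reach every level among all algorithms, and that its growth rate is optimal. We also obtain the exact linear constant in the search cost of a nearly optimal path.

## 1 Introduction

A search of a tree must decide which branch to examine and where on that branch to look. Give each nonroot vertex $v$ of the binary tree an independent Bernoulli($p$) label, and let $S(v)$ be the sum of the labels on the path from the root to $v$. Any label may be queried at unit cost. A vertex is *found* once its whole root path has been queried. Karp and Pearl (1983) and Pemantle (2009) asked how many queries are needed to find a vertex of depth $n$ with nearly maximal sum.

The natural algorithms work downward from the root. An algorithm may also *jump*: it may examine a deep vertex first and use the answer to decide whether the path leading there deserves attention. Jumps complicate every lower bound, because the subtree below a newly queried vertex need no longer be fresh. Pemantle (2009, Conjecture 2) conjectured that they are useless:

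> No algorithm finds a path with at least $(1-\varepsilon)n$ 1's in a shorter average time than the best algorithm that does not jump.

On a single path with a reward only at its end, this follows by permuting labels. On a tree that argument fails. Swapping the labels of a vertex and its ancestor changes the sums on every side branch between them. The algorithm's behaviour between the two queries also depends on the first answer. Identical distribution alone does not imply the conclusion, as Section 5 shows.

Our starting point is the staged Pandora's box of Vu, Choi, Ravindran and Fu (2026). There, a ladder of costly stages with collectable intermediate readings $\tilde Y$ is summarized by the recursion

$$W=\max\{\tilde Y,Z'\},\qquad Z=\min\{G,W\},\qquad \mathbb E(W-G)^+=c,$$

where $Z'$ is the covered call value of the rest of the ladder. A root path is such a ladder, and the covered call values of its side branches play the part of the collectable readings.

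That paper fixes the order of the stages. We use its recursion to compare two orders. The value splits into a main-path term, which is the same in both, and a side-branch term, which favours querying the upper vertex.

### 1.1 Contributions

We prove:

1. optimality of a non-jumping index policy among all algorithms, on every finite tree and from every state (Theorem 1);
2. Pemantle's conjecture, whether time is averaged over all labellings or only over those containing a suitable path (Theorem 2);
3. optimality of greedy search on the infinite regular tree, for hitting times and for growth rate (Theorem 3);
4. a formula for the threshold number of queries per level in Pemantle's problem (Theorem 4).

### 1.2 Related work

Pemantle (2009) bounds the search cost for all algorithms by an accounting scheme designed to bypass his conjecture. At $p=1/2$ his bounds agree up to a constant factor. For $p<1/2$ he notes that his lower bound is at best sharp up to a constant factor in the logarithm. Gantert, Hu and Shi (2011) proved the survival-probability asymptotics predicted in his Conjecture 1. Bérard and Gouéré (2010) adapted the non-jumping case of his argument to particle systems with selection. We know of no earlier resolution of Conjecture 2.

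Aldous (1992) studied greedy search for a large sum at any depth and expressed its growth rate through a distributional fixed-point equation; see also Aldous and Bandyopadhyay (2005). Pemantle cites Conjecture 5.1 of that paper as similar to his own. Theorem 3 is the form of the no-jump statement that we prove in Aldous's model; we do not rely on the wording of that conjecture.

When parents *must* be inspected first, optimality of an index policy is classical. It extends Weitzman (1979) and appears in the theory of branching bandits (Weiss, 1988; Keller and Oldale, 2003), order-constrained search (Boodaghians et al., 2023) and nested search (Zhang, 2026). Covered call values come from Kleinberg, Waggoner and Weyl (2016), with a nested form in Bowers and Waggoner (2024). Section 3.1 adapts the recursion, pathwise monotonicity and Bellman verification of Vu et al. (2026) to trees, and we claim no novelty for it. The new step is Section 3.2, which shows that imposing the precedence constraint loses nothing.

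For AND–OR trees, Tarsi (1983) and Greiner et al. (2006) identify classes in which depth-first evaluation is optimal among all strategies. Those results concern read-once formulas and do not cover thresholds on path sums.

**Organization.** Section 2 sets up the search problem. Section 3 proves the exchange inequality and the main theorem. Section 4 applies them to branching random walks, Section 5 tests the hypotheses, and Section 6 concludes.

## 2 Tree Search with Unrestricted Queries

**Labels, states and the frontier.** Let $\mathcal T$ be a finite tree with root $o$. Write $v^-$ for the parent of $v$, and $u\le v$ if $u$ lies on the path from $o$ to $v$. Each $v\ne o$ has a real label $X_v$ and a query cost $c_v$. Put $S(v)=\sum_{o<u\le v}X_u$. Each vertex also has a reward function $f_v$; a vertex that cannot be collected has $f_v\equiv0$.

A *state* $\omega$ records the queried vertices and their labels. The state reached by querying $v$ and seeing $y$ is $\omega[v,y]$. A vertex is *found* if every nonroot vertex on its root path, itself included, has been queried. The *incumbent* is

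$$q(\omega)=\max\{f_v(S(v)):v\text{ found}\}.$$

The *frontier* consists of the unqueried vertices whose parents are found. A query to any other unqueried vertex is a *jump*.

**Utility and the Bellman equation.** An algorithm queries distinct vertices $v_1,\dots,v_\tau$ and then stops. Its choices depend measurably on the observed labels and on independent randomness. For a discount factor $\beta\in(0,1]$, its payoff is

$$\beta^\tau q(\omega_\tau)-\sum_{t=1}^{\tau}\beta^{t-1}c_{v_t}.$$

Let $V^\star(\omega)$ be the optimal expected payoff starting from $\omega$, with sunk costs excluded.

**Assumption 1 (Standing assumptions).**

- (a) The labels are independent with a common law $\mu$.
- (b) Each $f_v:\mathbb R\to[0,B]$ is nondecreasing, for a fixed $B\in(0,\infty)$.
- (c) The costs satisfy $0\le c_u\le c_v$ whenever $o<u\le v$.

Throughout, $X$ and $X'$ denote fresh independent variables with law $\mu$. Since the tree is finite, $V^\star$ is the unique solution of

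$$V(\omega)=\max\Big\{q(\omega),\ \max_{v\text{ unqueried}}\big(-c_v+\beta\,\mathbb E\,V(\omega[v,X])\big)\Big\},\tag{1}$$

and an algorithm that always attains the maximum is optimal.

## 3 Main Results

Assumption 1 holds throughout this section.

### 3.1 Covered-call recursion and frontier queries

We handle discounting by the standard device of random termination. Let $J_v$ be auxiliary independent variables, equal to $B$ with probability $1-\beta$ and to $0$ otherwise. Put $\hat c_v=c_v+(1-\beta)B$. When $\beta=1$, we have $J_v=0$ and $\hat c_v=c_v$.

**Definition 1 (Covered call values).** Fix a state $\omega$. For $s\in\mathbb R$, define from the leaves upward

$$D_v(s)=\max\Big\{f_v(s),\ \max_{w:\,w^-=v}Z_w(s)\Big\}.$$

If $v\neq o$ has been queried, with label $x_v$, put $Z_v(s)=D_v(s+x_v)$. If it has not, put

$$
\begin{aligned}
W_v(s)&=\max\{J_v,\ D_v(s+X_v)\},\\
G_v(s)&=\min\{g\ge0:\ \mathbb E(W_v(s)-g)^+\le\hat c_v\},\\
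Z_v(s)&=\min\{G_v(s),\ W_v(s)\}.
\end{aligned}
$$

The *index* of a frontier vertex $v$ is $G_v(S(v^-))$. The candidate value and its action values are

$$\mathcal V(\omega)=\mathbb E\,D_o(0),\qquad \mathcal Q(\omega,v)=-c_v+\beta\,\mathbb E\,\mathcal V(\omega[v,X]).$$

The argument of $D_v$ stands for the sum at $v$, and that of $Z_v$ for the sum at its parent. The $G_v(s)$ are numbers. The variables $D_v,W_v,Z_v$ are functions of the unqueried labels and auxiliary variables in the subtree of $v$, and they depend on $\omega$ only through that subtree. All these quantities lie in $[0,B]$. By induction they are jointly Borel in $s$ and all labels, since $G_v(s)\le g$ is equivalent to $\mathbb E(W_v(s)-g)^+\le\hat c_v$ for $g\ge0$.

**Lemma 1 (Monotonicity and the call identity).** The quantities in Definition 1 are pathwise nondecreasing in $s$ and in each revealed label. If $v$ is unqueried and $r\in[0,B]$, then

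$$\mathbb E(Z_v(s)-r)^+=\Big(\beta\,\mathbb E(D_v(s+X_v)-r)^+-(1-\beta)r-c_v\Big)^+.\tag{2}$$

*Proof.* Monotonicity follows by induction from the leaves. The rewards are nondecreasing, maxima and minima preserve order, and raising $W_v$ pathwise cannot lower $G_v$.

For the identity, drop $v$ and $s$. The expression inside the outer positive part equals $\psi(r)=\mathbb E(W-r)^+-\hat c$, which is continuous and nonincreasing. If $r\ge G$, both sides vanish. If $r<G$, then $G>0$, so $\psi(G)=0<\psi(r)$. Now $(Z-r)^+=(W-r)^+-(W-G)^+$, whose mean is $\psi(r)$. ∎

**Lemma 2 (Frontier queries).** At every state, $\mathcal V(\omega)\ge q(\omega)$, and $\mathcal Q(\omega,v)\le\mathcal V(\omega)$ for every frontier vertex $v$. If no index exceeds $q(\omega)$, then $\mathcal V(\omega)=q(\omega)$. Otherwise $\mathcal Q(\omega,v)=\mathcal V(\omega)$ for every frontier vertex of largest index.

*Proof.* Unrolling the recursion through the found vertices gives

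$$D_o(0)=\max\Big\{q(\omega),\ \max_{w\text{ in the frontier}}Z_w(S(w^-))\Big\}.\tag{3}$$

Together with $Z_w\le G_w$, this proves the two statements comparing $\mathcal V$ with $q$.

Fix a frontier vertex $v$ and abbreviate $W=W_v(S(v^-))$ and $G=G_v(S(v^-))$. Let $O$ be the maximum in (3) with the term for $v$ omitted. A query at $v$ does not change the recursion strictly below $v$ or in the other frontier subtrees. Hence

$$\mathcal Q(\omega,v)=-c_v+\beta\,\mathbb E\max\{O,D_v(S(v^-)+X_v)\}=\mathbb E\max\{O,W\}-\hat c_v.$$

Subtracting $\mathcal V(\omega)=\mathbb E\max\{O,\min\{G,W\}\}$ gives

$$\mathcal Q(\omega,v)-\mathcal V(\omega)=\mathbb E(W-\max\{O,G\})^+-\hat c_v\le0.\tag{4}$$

If $G$ is the largest index and exceeds $q(\omega)\ge0$, then $O\le G$ and $\mathbb E(W-G)^+=\hat c_v$. Equality then holds in (4). ∎

### 3.2 An exchange inequality along a root path

A jump changes the indices of the unqueried vertices above it, and each such vertex contributes a positive part through (2). A comparison of means does not survive positive parts, so we use a stronger relation.

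For bounded Borel functions $h,k$ on $\mathbb R$, write $h\preceq k$ if

$$\mathbb E[\varphi(X)h(X)]\le\mathbb E[\varphi(X)k(X)]\quad\text{for every bounded nondecreasing }\varphi\ge0.$$

This relation is transitive and is implied by $h\le k$. It is preserved by adding a common function, multiplying by a nonnegative constant, and averaging over a parameter. The next lemma gives two more properties. The first uses the symmetrization from Chebyshev's association inequality, and the second is familiar from the increasing convex order.

**Lemma 3 (Symmetrization and positive parts).**

- (a) Let $j$ be bounded and Borel, with $j(x,y)\le j(y,x)$ whenever $x\le y$. Then $\mathbb E\,j(X,\cdot)\preceq\mathbb E\,j(\cdot,X)$.
- (b) If $h\preceq k$ and $h$ is nondecreasing, then $h^+\preceq k^+$.

*Proof.* For (a), exchanging $X$ and $X'$ gives

$$\mathbb E\big[\varphi(X')\big(j(X,X')-j(X',X)\big)\big]=\tfrac12\,\mathbb E\big[\big(\varphi(X')-\varphi(X)\big)\big(j(X,X')-j(X',X)\big)\big].$$

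The product on the right is never positive.

For (b), the weight $\tilde\varphi=\varphi\mathbf 1\{h>0\}$ is nonnegative and nondecreasing. With all functions evaluated at $X$,

$$\mathbb E[\varphi h^+]=\mathbb E[\tilde\varphi h]\le\mathbb E[\tilde\varphi k]\le\mathbb E[\varphi k^+].\qquad∎$$

**Proposition 1 (Exchange inequality).** If $o<u<v$ are both unqueried in $\omega$, then $\mathcal Q(\omega,v)\le\mathcal Q(\omega,u)$.

*Proof.* By transitivity we may assume that every vertex strictly between $u$ and $v$ has been queried. Let $\eta$ be the sum of their labels, and let $\delta=c_v-c_u\ge0$.

For $o<z\le u$, let $H_z(s,r;y)$ be the value of $\mathbb E(Z_z(s)-r)^+$ in the state $\omega[v,y]$. Let $K_z(s,r;y)$ be its value in the state $\omega[u,y]$. We prove, moving upward from $z=u$, that

$$H_z(s,r;\cdot)\preceq K_z(s,r;\cdot)+\delta\qquad\text{for all }s\in\mathbb R,\ r\in[0,B].\tag{5}$$

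*1. The exchange at $u$.* Unrolling the recursion between $u$ and $v$ gives

$$D_u(s)=\max\{R(s),\ Z_v(s+\eta)\}.$$

Here $R(s)$ is the maximum of the rewards at $u$ and at the intermediate vertices, and of the covered call values of their children off the path. It is the collectable reading between the two stages.

Put $D(s)=D_v(s+\eta)$. The random functions $R$ and $D$ are the same in $\omega$, $\omega[u,y]$ and $\omega[v,y]$, and they are independent of $(X_u,X_v,J_v)$. By Lemma 1, $R$ is nondecreasing.

Fix $s$ and $r$, and define

$$
\begin{aligned}
A(y)&=\beta\,\mathbb E\big(D(s+y+X)-r\big)^+-(1-\beta)r-c_v,\\
j(x,y)&=\mathbb E\big(R(s+x)-\max\{r,D(s+x+y)\}\big)^+.
\end{aligned}
$$

We use twice the pointwise identity

$$(\max\{a,b\}-r)^+=(b-r)^++(a-\max\{r,b\})^+.\tag{6}$$

In the state $\omega[v,y]$, the vertex $u$ is unqueried and

$$D_u(s+X_u)=\max\{R(s+X_u),\ D(s+X_u+y)\}.$$

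Equations (2) and (6), together with $j\ge0$, give

$$H_u(s,r;y)=\big(A(y)+\delta+\beta\,\mathbb E\,j(X,y)\big)^+\le A(y)^++\delta+\beta\,\mathbb E\,j(X,y).\tag{7}$$

In the state $\omega[u,y]$, we have $Z_u(s)=\max\{R(s+y),Z\}$ with $Z=Z_v(s+y+\eta)$. Since $v$ is unqueried, (2) gives $\mathbb E(Z-r)^+=A(y)^+$. On the event $\{J_v=0\}$, which has probability $\beta$, we have $Z\le D(s+y+X_v)$. Therefore (6) gives

$$K_u(s,r;y)=A(y)^++\mathbb E\big(R(s+y)-\max\{r,Z\}\big)^+\ge A(y)^++\beta\,\mathbb E\,j(y,X).\tag{8}$$

Exchanging $x$ and $y$ leaves $D(s+x+y)$ unchanged, and $R$ is nondecreasing. Thus $j(x,y)\le j(y,x)$ for $x\le y$. Lemma 3(a), with (7) and (8), proves (5) for $z=u$.

*2. Passing a branch point.* Suppose (5) holds at a child $z'$ of $z$. Write $D_z(s)=\max\{R_z(s),Z_{z'}(s)\}$, where $R_z$ gathers $f_z$ and the other children of $z$. The variable $R_z(s)$ is independent of the subtree of $z'$ and is the same in all the states under comparison.

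Let $\bar H_z$ and $\bar K_z$ be defined like $H_z$ and $K_z$, with $D_z$ in place of $Z_z$. By (6),

$$\bar H_z(s,r;y)=\mathbb E(R_z(s)-r)^++\mathbb E\,H_{z'}\big(s,\max\{r,R_z(s)\};y\big),$$

and the same formula relates $\bar K_z$ to $K_{z'}$. Averaging (5) over $R_z(s)$ gives

$$\bar H_z(s,r;\cdot)\preceq\bar K_z(s,r;\cdot)+\delta\qquad\text{for all }s,r.\tag{9}$$

*3. Passing a label.* Let $z\ne o$. If $z$ has been queried, then (5) at $z$ is (9) with $s+x_z$ in place of $s$.

Otherwise, (2) gives $H_z=h^+$ and $K_z=k^+$, where

$$h(y)=\beta\,\mathbb E\,\bar H_z(s+X,r;y)-(1-\beta)r-c_z$$

and $k$ is the same expression with $\bar K_z$. From (9), $h\preceq k+\beta\delta\le k+\delta$. By Lemma 1, $h$ is nondecreasing. Lemma 3(b) now gives $h^+\preceq(k+\delta)^+\le k^++\delta$, which is (5) at $z$.

*4. The root.* Alternating steps 2 and 3 yields (9) at $z=o$. Taking $s=r=0$ and $\varphi\equiv1$ gives

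$$\mathbb E\,\mathcal V(\omega[v,X])\le\mathbb E\,\mathcal V(\omega[u,X])+\delta.$$

Hence $\mathcal Q(\omega,v)-\mathcal Q(\omega,u)\le-\delta+\beta\delta\le0$. ∎

### 3.3 Optimality among all algorithms

The *index policy* stops if no frontier index exceeds the incumbent. Otherwise it queries a frontier vertex of largest index, breaking ties in a fixed order. It never jumps.

**Theorem 1 (Jumping never helps).** Under Assumption 1, $V^\star=\mathcal V$. From every state, the index policy is optimal among all algorithms.

*Proof.* Let $v$ be unqueried, and let $u$ be the unqueried vertex nearest to the root on the path to $v$. Then $u$ lies in the frontier. Proposition 1 and Lemma 2 give

$$\mathcal Q(\omega,v)\le\mathcal Q(\omega,u)\le\mathcal V(\omega).$$

Lemma 2 also shows that $q(\omega)\le\mathcal V(\omega)$ and that the action of the index policy attains $\mathcal V(\omega)$. So $\mathcal V$ solves (1), and the index policy attains the maximum at every state. ∎

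## 4 Searching a Branching Random Walk

### 4.1 Pemantle's conjecture

Give each vertex of a finite tree a threshold $\ell_v\in(-\infty,\infty]$, and call $v$ *good* if $S(v)\ge\ell_v$. Let $\mathcal E$ be the event that a good vertex exists, and assume $\mathbb P(\mathcal E)>0$. An algorithm *succeeds* if it finds a good vertex. It is *complete* if it succeeds almost surely on $\mathcal E$.

Since $\mathcal E$ may fail, "average time" has more than one reading. The next theorem covers the unconditional and conditional readings, and also algorithms that may give up.

**Theorem 2 (Average search time).** Let the labels be independent with a common finitely supported law.

1. For every algorithm there is a randomized non-jumping algorithm with at least the same success probability and at most the same expected number of queries.
2. Among complete algorithms, $\mathbb E\tau$ is minimized by a deterministic non-jumping algorithm.
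3. Among complete algorithms, $\mathbb E[\tau\mid\mathcal E]$ is minimized by a deterministic non-jumping algorithm.

*Proof.* There are finitely many deterministic algorithms, and each randomized algorithm is a mixture of them. The attainable pairs $(\mathbb P(\text{success}),-\mathbb E\tau)$ therefore form a compact convex set $\mathcal A$. Those of non-jumping algorithms form a compact convex subset $\mathcal N$.

Apply Theorem 1 with $\beta=1$, $f_v(s)=\lambda_1\mathbf 1\{s\ge\ell_v\}$ and $c_v=\lambda_2$. It shows that every linear functional with coefficients $\lambda_1,\lambda_2\ge0$ has the same maximum on $\mathcal A$ as on $\mathcal N$. A point of $\mathcal A$ outside the closed convex set $\mathcal N-\mathbb R_+^2$ would be strictly separated from that set by such a functional. This proves part 1.

For part 2, apply part 1 to a best complete algorithm. The resulting mixture succeeds with probability $\mathbb P(\mathcal E)$, so all its components of positive weight are complete. One of them has expected time at most that of the mixture.

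For part 3, take $c_v=0$, $f_v(s)=\mathbf 1\{s\ge\ell_v\}$ and $\beta<1$. The expected payoff is $\mathbb E[\beta^\tau;\text{success}]$. By Theorem 1 and finiteness, one deterministic non-jumping algorithm is optimal along a sequence $\beta\uparrow1$. Comparing it with exhaustive search along this sequence shows that it is complete.

Let $\tau$ be its running time and $\tau'$ that of any complete algorithm. Along the sequence,

$$\mathbb E\Big[\frac{1-\beta^{\tau}}{1-\beta};\mathcal E\Big]\le\mathbb E\Big[\frac{1-\beta^{\tau'}}{1-\beta};\mathcal E\Big].$$

The limit is $\mathbb E[\tau;\mathcal E]\le\mathbb E[\tau';\mathcal E]$. ∎

**Corollary 1 (Pemantle's Conjecture 2).** Consider the binary tree with Bernoulli($p$) labels, $0<p<1$, and the task of finding a root path of length $n$ with at least $k\le n$ ones. In each of the three senses of Theorem 2, no algorithm does better than the best algorithm that does not jump.

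*Proof.* Queries below depth $n$ can be replaced by internal randomness at no cost. Apply Theorem 2 to the tree of depth $n$, with $\ell_v=k$ at the leaves and $\ell_v=\infty$ elsewhere. ∎

**An explicit optimal algorithm.** For this task take $\beta=1$, unit costs, and reward $B=2np^{-n}$ at good leaves. Consider a frontier vertex with an untouched subtree of $m$ levels, its own included, from which a good leaf is still possible. Applying (2) with $r=0$ along a run of ones gives $\mathbb EZ_v\ge p^mB-m>0$, so its index is positive.

The index policy is therefore complete. Every complete algorithm has expected payoff $B\,\mathbb P(\mathcal E)-\mathbb E\tau$, so the index policy minimizes $\mathbb E\tau$ among them.

Its indices depend only on the depth and the parent's sum, so they form a table with $O(n^2)$ entries. Each law in Definition 1 is supported on these entries together with $0$ and $B$. Keeping the atoms sorted, the table can be computed in $O(n^4)$ arithmetic operations.

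### 4.2 Optimality of greedy search

Now take the infinite $b$-ary tree, $b\ge2$, with independent labels of law $\mu$. *Greedy search* always queries a frontier vertex $v$ maximizing $S(v^-)$.

For any algorithm, let $M_t$ be the largest sum at a found vertex after $t$ queries, and let $T_\ell=\inf\{t:M_t\ge\ell\}$. Define

$$L_v=\sup_{v=v_0,v_1,\dots}\ \inf_{i\ge0}\big(S(v_i)-S(v)\big)\in[-\infty,0],\qquad \rho=\mathbb E(X+L_o)^+,$$

where the supremum is over infinite descending paths. These variables satisfy Aldous's equation $L_v=\min\{0,\max_{w^-=v}(X_w+L_w)\}$.

**Theorem 3 (Greedy search is optimal).**

1. For every $\mu$, every $\ell>0$ and every $\beta\in(0,1)$, greedy search maximizes $\mathbb E\beta^{T_\ell}$ among all algorithms. It also minimizes $\mathbb ET_\ell$.
2. Suppose $\mu$ has finite variance. For each $\epsilon>0$ there is a constant $C$ such that every algorithm satisfies
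$$\mathbb P\big(M_t>(\rho+\epsilon)t\big)\le C/t\qquad\text{for all }t\ge1.\tag{10}$$
Every algorithm has $\limsup_t M_t/t\le\rho$ almost surely, and greedy search has $M_t/t\to\rho$ in probability.

*Proof of part 1.* Take $c_v=0$, $f_v(s)=\mathbf 1\{s\ge\ell\}$ and $B=1$, and truncate the tree at depth $m$. In the empty state, the quantities of Definition 1 are nondecreasing in $m$, by the induction used for Lemma 1.

Their limits satisfy the same recursions for $D$, $W$ and $Z$. The limiting index is one nondecreasing function $G(s)$, common to all vertices. At finite depth, $\mathbb EW_v(s)\ge1-\beta=\hat c_v$, so the inequality defining the index holds with equality. Bounded convergence gives

$$\mathbb E(W_v(s)-G(s))^+=1-\beta.$$

Let $V_\infty$ be the limit of the optimal values. Stop an arbitrary algorithm at time $T_\ell$, or just before its first query below depth $m$. Theorem 1 bounds its expected payoff by $V_\infty$. Letting $m\to\infty$ gives $\mathbb E\beta^{T_\ell}\le V_\infty$.

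Under greedy search all frontier subtrees are untouched. Let $\mathcal V_t$ be the conditional mean of (3) after $t$ queries, computed with the limiting variables. Then $\mathcal V_0=V_\infty$, and $\mathcal V_{T_\ell}=1$ when $T_\ell$ is finite.

Before $T_\ell$ the incumbent is zero. Since $G$ is nondecreasing, greedy search queries a vertex of largest index. The residual in (4) is therefore zero, which says that $\mathcal V_t$ equals $\beta$ times the conditional mean of $\mathcal V_{t+1}$. Thus $\beta^{t\wedge T_\ell}\mathcal V_{t\wedge T_\ell}$ is a bounded martingale with limit $\beta^{T_\ell}$, and $\mathbb E\beta^{T_\ell}=V_\infty$.

Finally, $(1-\beta^{T_\ell})/(1-\beta)$ increases to $T_\ell$ as $\beta\uparrow1$. Monotone convergence gives the statement about $\mathbb ET_\ell$. ∎

*Proof of part 2.* Put $c=\rho+\epsilon/3$.

*1. A uniform bound on the value.* For $g>0$, define

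$$\Lambda_v=\sup_{k\ge0,\ v=v_0,\dots,v_k}\min\Big\{\min_{0\le i<k}\big(S(v_i)-S(v)\big),\ S(v_k)-S(v)-g\Big\},$$

where the supremum is over finite descending paths. Then

$$\Lambda_v=\max\Big\{-g,\ \min\big\{0,\max_{w^-=v}(X_w+\Lambda_w)\big\}\Big\}.\tag{11}$$

Fix $h$ and let $g\to\infty$. The contribution of paths with $k\le h$ tends to $-\infty$. The other paths contribute at most the maximum, over paths of length $h$, of $\min_{i\le h}(S(v_i)-S(v))$. By König's lemma this maximum decreases to $L_v$ as $h\to\infty$. So $\lim_g\Lambda_v\le L_v$. By dominated convergence we may fix $g$ with $\mathbb E(X+\Lambda_o)^+\le c$.

Consider the tree of depth $m$ with $\beta=1$, constant cost $c$ and rewards $f_v(s)=\min\{s^+,B\}$. We claim that in the empty state, pathwise,

$$D_v(s)\le(s+g+\Lambda_v)^+.$$

The reward $f_v(s)$ obeys this bound because $\Lambda_v\ge-g$. If the claim holds at a child $w$, then

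$$\mathbb E\big(W_w(s)-(s+g)^+\big)^+\le\mathbb E(X_w+\Lambda_w)^+\le c.$$

Hence $G_w(s)\le(s+g)^+$ and $Z_w(s)\le(s+g+\min\{0,X_w+\Lambda_w\})^+$. Equation (11) completes the induction. By Theorem 1, the optimal value at the empty state is at most $g$, for all $m$ and $B$.

*2. Concentration.* Run any algorithm, frozen before its first query below depth $m$, and put $U_t=V^\star(\omega_t)$. By (1), each increment of $U_t$ has conditional mean at most $c$.

The payoff of every fixed continuation rule is $1$-Lipschitz in the label just revealed, so the same is true of $V^\star$. Each increment therefore has conditional variance at most $\operatorname{Var}X$.

We have $U_0\le g$, and $U_t\ge\min\{M_t,B\}$ for the frozen run. Chebyshev's inequality for the martingale part of $U_t$ gives

$$\mathbb P\big(\min\{M_t,B\}>g+ct+\epsilon t/3\big)\le\frac{9\operatorname{Var}X}{\epsilon^2t}.$$

Letting $m,B\to\infty$ proves (10) for $t\ge3g/\epsilon$, and enlarging $C$ covers smaller $t$. Borel–Cantelli along the squares, together with the monotonicity of $M_t$, gives the almost sure bound.

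*3. Attainment.* This step is essentially Aldous's computation of the greedy rate. The probability $\pi=\mathbb P(L_o=-\infty)$ satisfies $\pi=\pi^b$, so it is $0$ or $1$. If $\pi=1$, then $\rho=0$, and $M_t\ge0$ suffices.

Otherwise, let $F_t$ be the maximum of $S(v^-)+\min\{0,X_v+L_v\}$ over the frontier after $t$ greedy queries. Then $F_0=L_o$ and

$$F_t\le S(v_{t+1}^-)\le M_t.\tag{12}$$

Querying $v=v_{t+1}$ replaces its term by terms whose maximum is $S(v^-)+X_v+L_v$. All other terms are at most $S(v^-)$. Hence $F_{t+1}-F_t=(X_v+L_v)^+$.

The subtree of $v$ is fresh, so this increment has the law of $(X+L_o)^+$. The variables $(F_t-F_0)/t$ therefore have mean $\rho$ and are bounded in $L^2$. By (12) and step 2, their upper limit is at most $\rho$ almost surely. Their expected excess over $\rho$ thus tends to zero, so they converge to $\rho$ in $L^1$. It follows that both $F_t/t$ and $M_t/t$ converge to $\rho$ in probability. ∎

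### 4.3 The exact cost of a nearly optimal path

Return to the binary tree with Bernoulli($p$) labels, where $0<p\le1/2$. Let $a^\star$ be the limit in probability of $n^{-1}\max_{|v|=n}S(v)$. Write $\rho(\gamma)$ for the rate $\rho$ of the shifted labels $X_v-\gamma$.

We use one standard fact. For $\gamma<a^\star$, with positive probability some infinite root path satisfies $S(v_i)\ge\gamma i$ for all $i$ (see Pemantle, 2009, Sections 2–3). Thus $L_o=0$ with positive probability for the shifted labels, and $\rho(\gamma)>0$.

The function $\rho(\gamma)$ is nonincreasing and equals $p-\gamma$ for $\gamma\le0$. For $0<a<a^\star$, it follows that

$$\kappa(a)=\sup_{\gamma<a}\frac{a-\gamma}{\rho(\gamma)}$$

lies in $[1,\infty)$.

**Theorem 4 (Sharp search cost).** Fix $0<a<a^\star$, and consider the task of finding a vertex of depth $n$ with $S(v)\ge an$ within $\kappa n$ queries.

1. If $0<\kappa<\kappa(a)$, the success probability is $O(1/n)$, uniformly over all algorithms.
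2. If $\kappa>\kappa(a)$, some non-jumping algorithm succeeds with probability tending to one.

*Proof.* For part 1, choose $\gamma<a$ and $\epsilon>0$ with $\kappa(\rho(\gamma)+\epsilon)<a-\gamma$. Success implies $M_{\lfloor\kappa n\rfloor}\ge(a-\gamma)n$ for the shifted labels. Apply (10).

For part 2, define a *block* with parameters $\gamma\le a$ and $t\ge1$. It starts at a found vertex with no queried proper descendants. It makes $t$ queries of greedy search for the labels $X_v-\gamma$ in that subtree. It ends at the last queried vertex, which again has no queried proper descendants.

Let $d$ and $\sigma$ be the depth and the unshifted sum gained in the block. By (12), $\sigma-\gamma d\ge F_{t-1}-\gamma$. Since $(\sigma-\gamma d)/t$ is bounded and $F_t/t\to\rho(\gamma)$ in probability,

$$\liminf_{t\to\infty}\ \mathbb E[\sigma-\gamma d]/t\ge\rho(\gamma).\tag{13}$$

Associate with each block the vector $\big(\mathbb E[\sigma-ad],\ \kappa\,\mathbb Ed-t\big)$. We claim that some finite convex combination of these vectors has both coordinates positive.

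If not, a separating line gives $(\lambda_1,\lambda_2)\ge0$, not both zero, whose inner product with every block vector is nonpositive. A block with $t=1$ has second coordinate $\kappa-1>0$, so $\lambda_1>0$. Normalize $\lambda_1=1$ and put $\gamma=a-\lambda_2\kappa$.

Every block then satisfies $\mathbb E[\sigma-\gamma d]\le\lambda_2t$, so (13) gives $0<\rho(\gamma)\le\lambda_2$. Thus $\gamma<a$ and $(a-\gamma)/\rho(\gamma)\ge\kappa$. This contradicts $\kappa>\kappa(a)$ and proves the claim.

Concatenate independent blocks drawn from this finite mixture. Their sizes are bounded. By the law of large numbers, with probability tending to one, the resulting path reaches depth $n$ within $\kappa n$ queries and has sum at least $an$ there. ∎

## 5 Limits of the Hypotheses

**Proposition 2 (No hypothesis can be dropped).** If the common label law, the ordering of costs, or the monotonicity of rewards is removed from Assumption 1, a jump can be strictly better than every non-jumping algorithm.

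*Proof.* Take $\beta=1$. For the first two cases use a path $o<u<v$ with independent Bernoulli labels and a reward of $100$ when both labels are one. Every optimal algorithm is then complete, so it suffices to compare expected costs.

- With unit costs and success probabilities $3/4$ at $u$ and $1/4$ at $v$, querying $u$ first costs $7/4$. Querying $v$ first costs $5/4$.
- With fair labels, $c_u=2$ and $c_v=1$, the corresponding costs are $5/2$ and $2$.

For the third case use a path with three nonroot vertices and unit costs. The labels take the values $1,4,16,64$ with probabilities $0.1,0.5,0.2,0.2$. The second vertex pays $1$ if its sum is $20$. The third pays $8$ if its sum is $9$, and $250$ if its sum is $192$. All other rewards are zero.

After the first query of a non-jumping algorithm, the optimal continuation values are as follows.

| First label | Value of querying again | Continuation value |
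|---|---|---|
| $1$ | $-1+0.5\cdot3$ | $0.5$ |
| $4$ | $-1+0.1\cdot3+0.2\cdot1$ | $0$ |
| $16$ | $-1+0.5\cdot1$ | $0$ |
| $64$ | $-1+0.2\cdot49$ | $8.8$ |

The best non-jumping value is therefore $-1+0.1\cdot0.5+0.2\cdot8.8=0.81$.

Now query the third vertex first. After a $64$, the continuation value $8.8$ is still available. After a $1$, query the first vertex, and query the second if the first shows $4$. This continuation is worth

$$-1+0.5\,(-1+0.5\cdot8+0.2\cdot1)=0.6.$$

Stop in the other cases. The total is $-1+0.1\cdot0.6+0.2\cdot8.8=0.82$. ∎

The last example keeps independent, identically distributed labels and equal costs. Theorem 1 therefore cannot follow from the symmetry of the labels alone.

## 6 Conclusion

Treating side branches as collectable readings gives an explicit comparison between querying a vertex and querying its ancestor. With a common label law and nondecreasing rewards, the ancestor is always at least as good. This proves Pemantle's conjecture at every finite depth, shows that greedy search is optimal among all algorithms on the regular tree, and determines the linear search cost of a nearly optimal path.

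The exact results concern expected and geometrically discounted costs. They do not show that a non-jumping algorithm maximizes the probability of success by a fixed deadline; Theorem 4 addresses deadlines only to first order in $n$. The proofs require independent labels and use Pemantle's convention that a vertex is found only after its whole root path has been queried. The constant $\kappa(a)$ is expressed through Aldous's fixed-point variable rather than in closed form.
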